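# On the trade-off between the number and the size of the MILPs needed to approximate a separable non-convex program

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a linear term plus $n$ twice continuously differentiable univariate functions on a bounded mixed-integer polyhedral domain. We consider methods that access the domain only by solving MILPs in which the nonlinear terms are replaced by piecewise linear functions. If $k$ such MILPs may be chosen adaptively, how many pieces must the largest one have, in the worst case over the domain? In the limit of small absolute tolerances we answer with a closed formula. It is exact up to a relative error $O(\sqrt{\ln k/n^*})$, where $n^*$ is an effective number of terms, equal to $n$ when the terms are identical. The formula is attained without adaptivity, by over-estimators on staggered grids. Compared with the best single approximation, they multiply the number of pieces by $\sqrt{(1+2/k^2)/3}$ for concave terms and by $\sqrt{(2+1/k^2)/3}$ for convex terms. Going a constant factor below the limit $k\to\infty$ of the formula requires a number of MILPs exponential in $n^*$, even with randomization. For identical concave terms and deterministic methods we determine the exponent exactly.

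## 1 Introduction

We study the separable program

$$z^*=\min\{F(x)+y:(x,y)\in X\},\qquad F(x)=\sum_{i=1}^n f_i(x_i). \tag{1}$$

Each $f_i$ is twice continuously differentiable on $[0,1]$ and is not affine. The variable $y$ collects the linear part of the objective. The *domain* $X$ is a nonempty finite union of polytopes in $[0,1]^n\times\mathbb R$, that is, a projection of the feasible set of a bounded mixed-integer linear program (MILP). A point of $X$ is *$\epsilon$-optimal* if its cost is at most $z^*+\epsilon$.

Contardo and Ngueveu (2025) compare two ways of solving such programs. The naive one solves a single MILP whose piecewise linear objective is accurate everywhere. The iterative one solves a sequence of smaller MILPs on the same domain, each designed from the previous solutions. Neither inspects the constraints except through the MILP solver. Their experiments show that exchanging one large MILP for several small ones often pays.

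This article asks what that exchange can guarantee. Let $N_k(\epsilon)$ be the smallest total number of pieces per MILP with which $k$ adaptively chosen MILPs yield an $\epsilon$-optimal point on every domain. Write $(\cdot)_+$ and $(\cdot)_-$ for positive and negative parts, and for $\theta\in[0,1]$ let

$$A_i(\theta)=\int_0^1\sqrt{\frac{(2+\theta^2)\,f_i''(t)_+ +(1+2\theta^2)\,f_i''(t)_-}{24}}\;dt,\qquad S(\theta)=\sum_{i=1}^nA_i(\theta)^{2/3}. \tag{2}$$

Let $n^*=S(1)/\max_iA_i(1)^{2/3}$. Our main result, given by Propositions 2 and 3, is that for every $k\ge1$

$$\Big(1-15\sqrt{\tfrac{\ln k}{n^*}}\Big)S(1/k)^3\le\liminf_{\epsilon\to0}\epsilon N_k(\epsilon)^2\le\limsup_{\epsilon\to0}\epsilon N_k(\epsilon)^2\le S(1/k)^3. \tag{3}$$

For $k=1$ this recovers the size of the best single approximation. As $k$ grows, the leading term falls to a fraction of that size between $1/\sqrt3$ and $\sqrt{2/3}$. This limit is a threshold: a further constant-factor saving needs $e^{\Omega(n^*)}$ MILPs, even for randomized methods (Proposition 4). For identical concave terms, Proposition 5 gives the exact exponent beyond the threshold for deterministic methods. When all the terms are concave, our lower bounds hold even if $X$ is known to be a polytope.

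Section 2 reviews earlier work. Section 3 defines the model and reduces it to a covering problem. Section 4 presents the staggered method, and Section 5 proves its optimality. Section 6 treats exponentially many MILPs. Section 7 discusses limitations, and Section 8 concludes.

## 2 Related works

The accuracy of a single approximation of the objective was studied by Geoffrion (1977). Rebennack and Kallrath (2015) and Codsi et al. (2025) compute univariate approximations with the fewest pieces, and Duguet et al. (2026) obtain lower bounds for multivariate functions. Magnanti and Stratila (2012) over-estimate concave costs by tangents and bound from below the number of pieces of any single approximation. The asymptotic count $\int\sqrt{|f''|/8}\,/\sqrt\epsilon$ for one function and a corridor of width $\epsilon$ is classical (see Frenzen et al., 2010), so we claim no novelty for $k=1$. The constants $1/12$ and $1/24$ that appear in (2) at $\theta=0$ are those of one-sided approximation in area (McClure and Vitale, 1975). All these works concern one approximation at a time.

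Adaptive sequences of MILPs are used by Nagarajan et al. (2019), Burlacu et al. (2020) and Contardo and Ngueveu (2025). Their analyses address the convergence of particular refinement rules. We know of no earlier result on the smallest MILP size that an arbitrary sequence of $k$ MILPs can guarantee.

Our model belongs to information-based complexity (Nemirovski and Yudin, 1983; Basu et al., 2023). Hiding one point outside a reference set is a standard adversary argument there. Brieden et al. (2001) study norm maximization over convex bodies given by oracles, in the same spirit. Trying several translates of a grid is the shifting technique of Hochbaum and Maass (1985), and it underlies dithered quantization (Ziv, 1985). Section 6 uses random coverings, as in Rogers (1957) and in rate–distortion theory (Shannon, 1959). Our contribution is the trade-off itself. Its main new ingredient is Lemma 3, which limits how flat a weighted average of approximation errors can be.

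## 3 The black-box model in a nutshell

A piecewise linear function with $m$ pieces is given by $m$ consecutive closed intervals of positive length that cover $[0,1]$, with an affine function on each. At a breakpoint it takes the smaller of its two values. It need not be continuous, nor bound $f_i$ from either side.

A *call* is a tuple $g=(g_1,\dots,g_n)$ of such functions, and its *size* is its total number of pieces. With $G(x)=\sum_ig_i(x_i)$, the solver returns the optimal value of

$$\min\{G(x)+y:(x,y)\in X\}$$

and an optimal solution. The solution is picked by an arbitrary fixed rule that depends only on the call and on the set of optimal solutions.

A *method* knows $\epsilon$ and the $f_i$, has unlimited computing power, and learns about $X$ only through calls. We define $N_k(\epsilon)$ as the least $N$ such that some deterministic method, making at most $k$ calls of size at most $N$, outputs an $\epsilon$-optimal point for every domain. A randomized method is a distribution over deterministic ones. It must succeed with probability at least $2/3$ on every domain.

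The *excess* of a call is

$$e(x)=\sum_ie_i(x_i),\qquad e_i=g_i-f_i-\min_{[0,1]}(g_i-f_i)\ge0 .$$

The call *covers* $x$ at tolerance $\epsilon$ if $e(x)\le\epsilon$. Let $C_k(\epsilon)$ be the least $N$ such that some $k$ calls of size at most $N$ together cover $[0,1]^n$ at tolerance $\epsilon$. The first proposition shows that adaptivity is of no help in the worst case.

**Proposition 1.** *Let $0<\epsilon<\epsilon'$.*

*(a) We have $C_k(\epsilon')\le N_k(\epsilon)\le C_k(\epsilon)$.*

*(b) Let $\mu$ be a probability measure on $[0,1]^n$. Suppose that every call of size at most $N$ covers, at tolerance $\epsilon'$, a set of measure at most $p$. Then a randomized method for tolerance $\epsilon$ with calls of size at most $N$ needs at least $1/(3p)$ calls.*

*(c) If all the $f_i$ are concave, both lower bounds hold for methods that are only required to work on polytopes.*

*Proof.* Suppose that a call covers the $x$-part of an optimal solution $(x^*,y^*)$, and that it returns $(x,y)$. Since $G$ and $F+e$ differ by a constant,

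$$F(x)+y\le F(x)+e(x)+y\le F(x^*)+e(x^*)+y^*\le z^*+\epsilon .$$

Making $k$ covering calls and keeping the best answer proves $N_k(\epsilon)\le C_k(\epsilon)$.

For the lower bounds, let $\zeta=(\epsilon'-\epsilon)/3$. Choose continuous piecewise linear functions $\tilde f_i$ with $f_i-\zeta/n\le\tilde f_i\le f_i$, concave if $f_i$ is. Let $\tilde F(x)=\sum_i\tilde f_i(x_i)$. For $\xi\in[0,1]^n$ define

$$X_0=\{(x,y):x\in[0,1]^n,\ -\tilde F(x)\le y\le\max(-\tilde F)\},$$

$$p_\xi=(\xi,\,-\tilde F(\xi)-\epsilon-2\zeta),\qquad X_\xi=X_0\cup\{p_\xi\}.$$

Every point of $X_0$ has nonnegative cost, while $p_\xi$ costs at most $-\epsilon-\zeta$. Hence no point of $X_0$ is $\epsilon$-optimal for $X_\xi$.

Adding constants to a call gives no information, so we may assume $\min(g_i-\tilde f_i)=0$ for all $i$. The call then has optimal value $0$ on $X_0$. Its answers on $X_0$ and $X_\xi$ can differ only if $G+y\le0$ at $p_\xi$, that is, if $G(\xi)-\tilde F(\xi)\le\epsilon+2\zeta$. Since $-\zeta/n\le g_i-f_i\le g_i-\tilde f_i$, this implies $e(\xi)\le\epsilon'$.

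A correct deterministic method must behave differently on $X_0$ and on $X_\xi$, for every $\xi$. The calls it makes on $X_0$ therefore cover the cube at tolerance $\epsilon'$, which proves (a).

A randomized method run on $X_0$ outputs a point of $X_0$ with probability at least $2/3$. For $\xi$ drawn from $\mu$, its runs on $X_0$ and $X_\xi$ differ with probability at most $kp$. Thus $2/3\le1/3+kp$, which proves (b).

In case (c), $X_0$ is a polytope, and we take $X_\xi=\operatorname{conv}(X_0\cup\{p_\xi\})$. For each piece of $g_i$, separation gives an affine function that lies above $\tilde f_i$ on $[0,1]$ and below that piece on its interval. The minimum $\hat g_i$ of these functions is concave, has no more pieces than $g_i$, and satisfies $\tilde f_i\le\hat g_i\le g_i$. If the concave function $\hat G+y$ is positive at $p_\xi$, then it is positive on $X_\xi\setminus X_0$, and so is $G+y$. The previous arguments thus apply with $\hat g$ as the covering call. □

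The domain $X_0$ also limits methods that stop only when a single relaxation proves the tolerance, as that of Contardo and Ngueveu does. If $G\le F$ has optimal value at least $z^*-\epsilon$ on $X_0$, then $0\le F-G\le\epsilon+\zeta$ on the whole cube. The last MILP then has size at least $C_1(\epsilon')$, however many iterations precede it. Doing better requires combining the information from several MILPs.

## 4 The proposed method

### 4.1 High-level description of the algorithm

Let calls $g^1,\dots,g^k$ have optimal values $z^1,\dots,z^k$, and let $\lambda_j\ge0$ be weights that sum to one. Averaging the inequalities $z^j\le G^j(x^*)+y^*$ gives the dual bound

$$z^*\ge\sum_j\lambda_jz^j-\sum_i\sup_{t\in[0,1]}\Big(\sum_j\lambda_jg_i^j(t)-f_i(t)\Big). \tag{4}$$

It is valid for any calls, including the past iterates of a refinement method, and it needs only univariate maximizations. The correction term involves the error of the *average* approximation. We therefore choose approximations whose errors peak at different places. The functions $g[f,u,h,\sigma]$ used below are defined in Section 4.2.

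**Algorithm 1** (Staggered over-estimation)

*Input:* problem (1), a tolerance $\epsilon$, a number of calls $k$, and a margin $\eta\in(0,1)$.

1. Let $u_i$ be $\eta$ plus the integrand of $A_i(1/k)$ in (2), and let $\bar A_i=A_i(1/k)+\eta$.
2. Define $h_i>0$ by $h_i^2=(1-\eta)\,\epsilon\,\bar A_i^{2/3}/\sum_l\bar A_l^{2/3}$.
3. For $j=1,\dots,k$, make the call $g_i^j=g[f_i,u_i,h_i,(j-1)/k]$, $i=1,\dots,n$.
4. Return the best solution found, and the bound (4) with $\lambda_j=1/k$.

The $k$ MILPs are independent and can be solved in parallel.

### 4.2 Shifted approximations

Let $f\in C^2[0,1]$ and let $u>0$ be continuous. Extend both slightly beyond $[0,1]$ with the same regularity, and set $U(t)=\int_0^tu$. For a small step $h>0$ and a shift $\sigma\in[0,1)$, place breakpoints where $U(t)/h-\sigma$ is an integer. On each cell between consecutive breakpoints, take the chord of $f$ and raise it by the least amount that puts it above $f$ on the cell.

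We denote the restriction of this function to $[0,1]$ by $g[f,u,h,\sigma]$. It has at most $U(1)/h+2$ pieces.

**Lemma 1.** *Let $s$ be the fractional part of $U(t)/h-\sigma$. As $h\to0$, uniformly in $t$ and $\sigma$,*

$$0\le g[f,u,h,\sigma](t)-f(t)\le\frac{h^2}{2u(t)^2}\Big(f''(t)_+\,s(1-s)+f''(t)_-\,(s-\tfrac12)^2\Big)+o(h^2).$$

*Proof.* Let $[p,p']$ be the cell containing $t$. By uniform continuity of $u$,

$$t-p=sh/u(t)+o(h),\qquad p'-t=(1-s)h/u(t)+o(h).$$

By uniform continuity of $f''$, at each $v\in[p,p']$ the chord minus $f$ equals $\frac12f''(t)(v-p)(p'-v)+o(h^2)$. The chord is therefore raised by $\frac18f''(t)_-(p'-p)^2+o(h^2)$. Add these two quantities at $v=t$ and use $\frac14-s(1-s)=(s-\frac12)^2$. The bound is the same at $s=0$ and $s=1$, so it also holds at breakpoints. □

### 4.3 Size of the MILPs

**Proposition 2.** *For all sufficiently small $\epsilon$, the calls of Algorithm 1 cover $[0,1]^n$ at tolerance $\epsilon$, and the returned primal and dual bounds differ by at most $\epsilon$. Moreover,*

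$$\limsup_{\epsilon\to0}\epsilon N_k(\epsilon)^2\le\limsup_{\epsilon\to0}\epsilon C_k(\epsilon)^2\le S(1/k)^3 .$$

*Proof.* Fix $i$ and $t$. Over the $k$ shifts, $s$ takes the values $s_0+l/k$ for $l=0,\dots,k-1$, with $0\le s_0<1/k$. The mean of $(s-\frac12)^2$ is

$$\frac{1-k^{-2}}{12}+\Big(s_0-\frac1{2k}\Big)^2\in\Big[\frac{1-k^{-2}}{12},\ \frac{1+2k^{-2}}{12}\Big].$$

Hence the mean of $s(1-s)$ is at most $(2+k^{-2})/12$. By Lemma 1 and the choice of $u_i$,

$$\frac1k\sum_jg_i^j-f_i\le h_i^2(1+o(1))\quad\text{on }[0,1].$$

Since $\sum_ih_i^2=(1-\eta)\epsilon$, the correction term in (4) is at most $\epsilon$ for small $\epsilon$.

As $G^j\ge F$, the best solution costs at most $\frac1k\sum_jz^j$, which proves the claim on the gap. Also $e^j\le G^j-F$, so at every point some call has excess at most $\epsilon$. Each call has size at most

$$\sum_i\bar A_i/h_i+2n=\Big(\sum_i\bar A_i^{2/3}\Big)^{3/2}\big/\sqrt{(1-\eta)\epsilon}+2n.$$

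Let $\epsilon\to0$ and then $\eta\to0$, and apply Proposition 1(a). □

### 4.4 Illustrative example

Take $f_i(t)=-t^2$ for all $i$ and $\epsilon=10^{-4}n$. A function with $m$ pieces has a piece of length at least $1/m$, so the supremum of its excess is at least $1/(4m^2)$. By Proposition 1 and convexity, a single MILP needs at least $50n$ pieces.

Now take the tangents at the points $l/71$, $l=0,\dots,71$. Let $g_i^1$ be the minimum of those with $l$ even, and $g_i^2$ the minimum of those with $l$ odd. Each error is the squared distance to the nearest tangency point. The two errors therefore average at most $1/(2\cdot71^2)<10^{-4}$ everywhere. Two MILPs with $36n$ pieces each thus certify the same tolerance on every domain.

Table 1 gives the asymptotic saving when all the terms equal one of three test functions of Contardo and Ngueveu. The cubic is their second test function without its fixed charge, with inflection point $10/27$.

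| Function | $k=2$ | $k=3$ | $k\to\infty$ |
|---|---|---|---|
| Logarithm (or any concave function) | 0.71 | 0.64 | 0.58 |
| Cubic | 0.82 | 0.78 | 0.74 |
| Square (or any convex function) | 0.87 | 0.84 | 0.82 |

*Table 1: The ratio $(S(1/k)/S(1))^{3/2}$.*

## 5 Optimality of the method

A competing family of calls need not be symmetric. Its members may distribute their pieces differently and may be very inaccurate in places. We first replace each excess by a system of parabolas and bound their weighted averages from below. We then make the parabolas small enough for a concentration argument.

### 5.1 Reduction to parabolas

A *window* of $f_i$ is a closed interval $J\subseteq[0,1]$ of length $L_J>0$, together with a number $\kappa_J>0$, of one of two types.

- On a *convex* window $f_i''\ge2\kappa_J$, and we set $(c_J,c_J')=(\frac16,\frac1{12})$.
- On a *concave* window $f_i''\le-2\kappa_J$, and we set $(c_J,c_J')=(\frac1{12},\frac16)$.

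Let $\gamma_J(\theta)=\kappa_J(c_J+c_J'\theta^2)$. For each $i$, fix a nonempty finite family $\mathcal J_i$ of disjoint windows. Let $W$ be the total number of windows. A sum over $J$ runs over all of them unless stated otherwise. The quantity

$$\hat A_i(\theta)=\sum_{J\in\mathcal J_i}L_J\sqrt{\gamma_J(\theta)}$$

is a lower Riemann sum for $A_i(\theta)$. We can choose the windows so that it is arbitrarily close to $A_i(\theta)$, and we call this *refining the windows*.

A *grid* in $J$ is a finite set $P\subset J$ that contains both ends of $J$. Its *gaps* are the intervals between consecutive points. On a gap $[p,p']$ define

$$\varphi_P(t)=\begin{cases}(t-p)(p'-t)&\text{if }J\text{ is convex},\\ \operatorname{dist}(t,P)^2&\text{if }J\text{ is concave}.\end{cases}$$

In both cases $\operatorname{dist}(t,P)^2\le\varphi_P(t)\le(p'-p)^2/4$, and adding points to $P$ can only decrease $\varphi_P$.

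**Lemma 2.** *For every call of size at most $N$ there are grids $P_J$ with $\sum_J|P_J|\le\bar N:=N+3W$, such that $e_i\ge\kappa_J\varphi_{P_J}$ on each $J\in\mathcal J_i$.*

*Proof.* Restrict the pieces of $g_i$ to its windows. Over all $i$, this gives at most $N+W$ pieces of positive length. On each of them, $e_i$ agrees in the interior with a nonnegative $C^2$ function $\psi$ satisfying $\psi''=-f_i''$.

In a convex window, let $P_J$ consist of the ends of these pieces. On a piece $[p,p']$, the function $\psi(t)-\kappa_J(t-p)(p'-t)$ is concave and nonnegative at both ends, so it is nonnegative.

In a concave window, let $P_J$ consist of the ends of $J$ and one minimizer $p$ of $\psi$ on each piece. Strong convexity gives $\psi(t)\ge\kappa_J(t-p)^2$ on that piece.

At a breakpoint inside $J$ the bound holds for both adjacent pieces. At the ends of $J$ it is trivial. □

### 5.2 Averages of parabolas

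Fix a window, translate it to $[0,L]$, and drop the index $J$. For a grid $P$, let $q_P(t)$ be the midpoint of the gap containing $t$ if the window is convex, and the point of $P$ nearest to $t$ if it is concave. Extend $q_P$ by $0$ to the left of the window and by $L$ to its right.

This is a nondecreasing step function whose jumps sum to $L$. In the concave case the jumps are the gap lengths. In the convex case there is one jump at each point of $P$, equal to half the total length of the adjacent gaps. Let $R(P)$ be the sum of the cubes of the jumps.

**Lemma 3.** *Every grid satisfies $\int_0^L\varphi_P\ge cR(P)$. For grids $P_1,\dots,P_k$ and weights $\lambda_j\ge0$ that sum to one,*

$$L\max_{[0,L]}\sum_j\lambda_j\varphi_{P_j}\ge\sum_j\lambda_j(c+c'\lambda_j^2)R(P_j).$$

*Proof.* A gap of length $h$ contributes $ch^3$ to the integral. This proves the first claim in the concave case. In the convex case, use also $((h+h')/2)^3\le(h^3+h'^3)/2$.

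For the second claim, let

$$\bar\varphi=\sum_j\lambda_j\varphi_{P_j},\qquad\bar q=\sum_j\lambda_jq_{P_j},\qquad D=\max\bar\varphi-\bar\varphi\ge0.$$

The function $D$ is continuous. Apart from finitely many points, $D'(t)=2(t-\bar q(t))$ in the convex case and $D'(t)=2(\bar q(t)-t)$ in the concave case.

Consider a jump of $\bar q$ from the value $a$ to the value $b$. The intervals $[a,b]$ so obtained tile $[0,L]$. Since $\bar q$ is monotone, there is $s\in[a,b]$ with $\bar q\le a$ on $(a,s)$ and $\bar q\ge b$ on $(s,b)$.

In the convex case, integrating $D'$ from $a$ and from $b$ gives

$$D(t)\ge(t-a)^2\ \text{ on }[a,s],\qquad D(t)\ge(b-t)^2\ \text{ on }[s,b].$$

In the concave case, integrating $D'$ from $s$ gives

$$D(t)\ge(s-a)^2-(t-a)^2\ \text{ on }[a,s],\qquad D(t)\ge(b-s)^2-(b-t)^2\ \text{ on }[s,b].$$

In both cases

$$\int_a^bD\ge4c'\big((s-a)^3+(b-s)^3\big)\ge c'(b-a)^3 .$$

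Each jump of $\bar q$ is the sum of the jumps of the functions $\lambda_jq_{P_j}$ at that location. The cube is superadditive, so $\int_0^LD\ge c'\sum_j\lambda_j^3R(P_j)$. The claim follows from $L\max\bar\varphi=\int_0^L\bar\varphi+\int_0^LD$. □

### 5.3 Trimming large errors

Fix $N$ and $\theta_0\in[0,1]$. Write $\hat A_i=\hat A_i(\theta_0)$ and

$$\hat S=\sum_i\hat A_i^{2/3},\qquad\hat n=\hat S/\max_i\hat A_i^{2/3},\qquad\Lambda=\hat S^3/\bar N^2 .$$

Since $3^{-1/2}A_i(1)\le A_i(\theta_0)\le A_i(1)$ and $3^{1/3}<1.45$, sufficiently fine windows satisfy $\hat n\ge n^*/1.45$. We assume this from now on. For $J\in\mathcal J_i$ and $\theta\in[0,1]$, let

$$\omega_J=\frac{L_J\sqrt{\gamma_J(\theta_0)}}{\hat A_i},\qquad w_J(\theta)=\big(\omega_JL_J^2\gamma_J(\theta)\big)^{1/3},\qquad B(\theta)=\sum_Jw_J(\theta).$$

The $\omega_J$ sum to one over each $\mathcal J_i$. Moreover $w_J(\theta_0)=\omega_J\hat A_i^{2/3}$, so $B(\theta_0)=\hat S$.

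**Lemma 4.** *For every call of size at most $N$ there are grids $Q_J$ with the following properties. The function $\hat e_i$, equal to $\kappa_J\varphi_{Q_J}$ on each $J\in\mathcal J_i$ and to zero elsewhere, satisfies*

$$0\le\hat e_i\le\min\{e_i,\ 75\Lambda/\hat n\}.$$

*Moreover, for every $\theta\in[0,1]$,*

$$\sum_J\frac{\omega_J\gamma_J(\theta)}{L_J}R(Q_J)\ge\frac{B(\theta)^3}{\bar N^2}. \tag{5}$$

*Proof.* Let $\nu_J(\theta)=\bar Nw_J(\theta)/B(\theta)$ and $H_J=2.5\,L_J/\nu_J(\theta_0)$. Take the grids $P_J$ of Lemma 2. Obtain $Q_J$ by dividing every gap longer than $2H_J$ into equal gaps of length between $H_J$ and $2H_J$.

Then $\hat e_i\le e_i$. Using $\kappa_J\le12\gamma_J(\theta_0)$, we have on $J$

$$\hat e_i\le\kappa_JH_J^2\le\frac{75\,\gamma_J(\theta_0)L_J^2}{\nu_J(\theta_0)^2}=\frac{75\,\hat A_i^{2/3}\hat S^2}{\bar N^2}\le\frac{75\Lambda}{\hat n}.$$

At most $|P_J|$ jumps of $q_{Q_J}$ are smaller than $H_J$. Indeed, in a concave window such a jump is an original gap, and in a convex window it is located at an original point.

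Fix $\theta$. The ratios $\gamma_J(\theta)/\gamma_J(\theta_0)$ all lie in $[\frac13,1]$ or all lie in $[1,3]$. Hence $\nu_J(\theta)\ge3^{-1/3}\nu_J(\theta_0)$. As $3^{5/6}<2.5$, the number $h=L_J/\nu_J(\theta)$ satisfies $\sqrt3\,h\le H_J$.

Every jump $r$ satisfies $r^3\ge3h^2r-2h^3$, and those with $r\ge H_J$ satisfy $r^3\ge3h^2r$. Therefore

$$R(Q_J)\ge3h^2L_J-2h^3|P_J|.$$

Multiplying by $\omega_J\gamma_J(\theta)/L_J=w_J(\theta)^3/L_J^3$ shows that the term of $J$ in (5) is at least

$$\frac{B(\theta)^3}{\bar N^3}\big(3\nu_J(\theta)-2|P_J|\big).$$

Sum over $J$, using $\sum_J\nu_J(\theta)=\bar N\ge\sum_J|P_J|$. □

We use the Chernoff bound in the following form (see Hoeffding, 1963). If independent variables with values in $[0,\tau]$ have total mean at least $\Lambda$, and $0<\delta<1$, then their sum is at most $(1-\delta)\Lambda$ with probability at most $\exp(-\delta^2\Lambda/(2\tau))$.

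Write $\hat e(x)=\sum_i\hat e_i(x_i)$. If $\xi$ has independent coordinates and $\mathbb E\,\hat e(\xi)\ge\Lambda$, Lemma 4 then gives

$$\Pr\big(e(\xi)\le(1-\delta)\Lambda\big)\le\exp(-\delta^2\hat n/150). \tag{6}$$

### 5.4 Lower bound for $k$ calls

**Proposition 3.** *For every $k\ge1$,*

$$\liminf_{\epsilon\to0}\epsilon N_k(\epsilon)^2\ge\Big(1-15\sqrt{\ln k/n^*}\Big)S(1/k)^3 .$$

*Proof.* We may assume that the right-hand side is positive. Take $\theta_0=1/k$ and $N=N_k(\epsilon)$, and let $\epsilon'>\epsilon$. By Proposition 1, some $k$ calls of size at most $N$ cover the cube at tolerance $\epsilon'$. Let $Q_J^j$ and $\hat e^j$ be given by Lemma 4 for call $j$.

Let $\lambda$ be a probability vector. For each $i$, a maximum over $[0,1]$ is at least the $\omega$-weighted mean of the maxima over the windows in $\mathcal J_i$. Lemma 3 and inequality (5), applied to call $j$ with $\theta=\lambda_j$, give

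$$\max_x\sum_j\lambda_j\hat e^j(x)\ge\sum_j\lambda_j\sum_J\frac{\omega_J\gamma_J(\lambda_j)}{L_J}R(Q_J^j)\ge\frac1{\bar N^2}\sum_j\lambda_jB(\lambda_j)^3 . \tag{7}$$

We claim that uniform weights minimize the last sum. Each function $v\mapsto w_J(e^v)$ is log-convex and nondecreasing, hence so is $v\mapsto B(e^v)$. The tangent to its logarithm at $v=-\ln k$ gives $\alpha\ge0$ such that $B(\theta)^3\ge B(1/k)^3(k\theta)^\alpha$ for $0<\theta\le1$. By convexity, $k^\alpha\sum_j\lambda_j^{1+\alpha}\ge1$. This proves the claim, and (7) is at least $\Lambda$ for every $\lambda$.

By the minimax theorem, there is a random point $\xi\in[0,1]^n$ with $\mathbb E\,\hat e^j(\xi)\ge\Lambda$ for all $j$ simultaneously. Each $\hat e^j$ is separable, so we may replace the law of $\xi$ by the product of its marginals.

Take $\delta$ with $\sqrt{150\ln k/\hat n}<\delta<1$. By (6) and a union bound, some point has excess greater than $(1-\delta)\Lambda$ in all $k$ calls. Hence $\epsilon'>(1-\delta)\Lambda$. Letting $\delta$ and $\epsilon'$ decrease to their lower limits, and using $150\cdot1.45<15^2$, we obtain

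$$\epsilon\,(N_k(\epsilon)+3W)^2\ge\Big(1-15\sqrt{\ln k/n^*}\Big)\hat S^3 .$$

Let $\epsilon\to0$, and then refine the windows. □

### 5.5 The threshold

From (2) we have $S(1/k)^3\le(1+2/k^2)S(0)^3$. By Proposition 2, any size that exceeds $\sqrt{S(0)^3/\epsilon}$ by a constant factor is therefore reached with a number of calls independent of $n$. Below that size the situation changes.

**Proposition 4.** *Fix $\delta\in(0,1)$. For all sufficiently small $\epsilon$, a randomized method whose calls have size at most $\sqrt{(1-\delta)S(0)^3/\epsilon}$ needs at least $\frac13\exp(\delta^2n^*/225)$ calls.*

*Proof.* Take $\theta_0=0$ and $\delta'=0.99\,\delta$, and let $N$ be the integer part of the stated size. Choose windows so fine that $(1-\delta')\hat S^3>(1-\delta)S(0)^3$. For small $\epsilon$ we then have $\epsilon':=(1-\delta')\Lambda>\epsilon$.

Draw the $\xi_i$ independently: pick $J\in\mathcal J_i$ with probability $\omega_J$, and then a uniform point of $J$. By the first claim of Lemma 3 and by (5) at $\theta=0$, every call of size at most $N$ has $\mathbb E\,\hat e(\xi)\ge\Lambda$. By (6), it covers $\xi$ at tolerance $\epsilon'$ with probability at most

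$$\exp(-\delta'^2\hat n/150)\le\exp(-\delta^2n^*/225).$$

Apply Proposition 1(b). □

## 6 Exponentially many MILPs

Suppose now that $f_1=\dots=f_n=f$. For $\rho\in(0,1)$, let $K(n,\rho)$ be the least $k$ such that $\limsup_{\epsilon\to0}N_k(\epsilon)/N_1(\epsilon)\le\rho$. This is the number of MILPs needed to shrink the best single MILP by the factor $\rho$. Define

$$I(\rho)=\sup_{\beta\ge0}\Big(-\beta\rho^2-\ln\int_0^1e^{-\beta s^2}\,ds\Big).$$

This function is continuous, and it is positive exactly when $\rho<1/\sqrt3$. Cramér's theorem (see Dembo and Zeitouni, 1998) states that, for independent uniform variables $V_i$ on $[0,1]$,

$$\frac1n\ln\Pr\Big(\sum_{i=1}^nV_i^2\le n\rho^2\Big)\to-I(\rho).$$

**Proposition 5.** *For every $f$ and $n$,*

$$e^{nI(\rho)}\le K(n,\rho)\le\lceil1/\rho\rceil^n .$$

*If $f$ is concave, then $\lim_{n\to\infty}\frac1n\ln K(n,\rho)=I(\rho)$.*

*Proof.* Let $A=\int_0^1\sqrt{|f''|/8}$. By (3) and Proposition 1, both $N_1(\epsilon)$ and $C_1(\epsilon)$ are asymptotic to $n^{3/2}A/\sqrt\epsilon$.

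*Lower bound.* Use the same windows for every coordinate, and let $\hat A=\frac12\sum_{J\in\mathcal J_1}L_J\sqrt{\kappa_J}$. Draw the $\xi_i$ independently, with density $\sqrt{\kappa_J}/(2\hat A)$ on each window $J$. Consider a call of size at most $N$ and its grids from Lemma 2, so that $e_i\ge\kappa_J\operatorname{dist}(\cdot,P_J)^2$ on $J$.

For $p\in P_J$, let $\pi_p$ be the probability that $\xi_i$ lies in $J$ and has $p$ as its nearest grid point. In the variable $s=(t-p)\sqrt{\kappa_J}/(2\hat A)$, this event is an interval of length $\pi_p$ with unit density, on which $e_i\ge4\hat A^2s^2$. For $a\ge0$, its contribution to $\mathbb E\exp(-ae_i(\xi_i))$ is largest when the interval is centered at $0$. The contribution is thus at most

$$\Phi(\pi_p),\qquad\Phi(\pi)=\int_0^{\pi}\exp(-a\hat A^2v^2)\,dv .$$

The function $\Phi$ is concave, with $\Phi(0)=0$. Over all coordinates there are at most $\bar N$ numbers $\pi_p$, and they sum to $n$. Independence, the inequality of arithmetic and geometric means, and Jensen's inequality give

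$$\mathbb E\exp(-ae(\xi))\le\Big(\frac{\bar N}{n}\Phi\Big(\frac n{\bar N}\Big)\Big)^n=\Big(\int_0^1e^{-\beta s^2}ds\Big)^n,\qquad\beta=\frac{a\hat A^2n^2}{\bar N^2}.$$

By Markov's inequality, $k$ calls that cover the cube at tolerance $\epsilon'$ satisfy, for every $\beta\ge0$,

$$1\le k\exp\Big(n\beta\,\frac{\epsilon'\bar N^2}{n^3\hat A^2}\Big)\Big(\int_0^1e^{-\beta s^2}ds\Big)^n .$$

Take $k=K(n,\rho)$ and $N=N_k(\epsilon)$. Let $\epsilon'\downarrow\epsilon$, then let $\epsilon\to0$, and finally refine the windows. The upper limit of the fraction in the exponent is at most $\rho^2$. Optimizing over $\beta$ gives $k\ge e^{nI(\rho)}$.

*General upper bound.* Let $r=\lceil1/\rho\rceil$. Take a covering call of size $C_1(\epsilon)$, with $\min(g_i-f)=0$ for all $i$. Split the pieces of each $g_i$ into $r$ nearly equal groups of consecutive pieces. For each of the $r^n$ ways of selecting one group per coordinate, keep the selected groups and replace the rest of each $g_i$ by at most two constant pieces lying above $g_i$. These calls cover the cube and have size at most $C_1(\epsilon)/r+3n$.

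*Concave upper bound.* Let $u=\sqrt{|f''|/8}+\eta$. For $\sigma\in[0,1)^n$, consider the call $g_i=g[f,u,h,\sigma_i]$. By Lemma 1, its excess at $x$ is at most $4h^2d^2+o(h^2)$. Here $d$ is the Euclidean distance, on the torus $\mathbb R^n/\mathbb Z^n$, between $\sigma$ and $(U(x_i)/h-\frac12)_i$.

Suppose that $k$ balls of radius $\rho\sqrt n/2$ cover the torus. Their centers give $k$ calls of size at most $n(A+\eta)/h+2n$ that cover the cube at tolerance $n\rho^2h^2(1+o(1))$. Letting $h\to0$ and then $\eta\to0$ shows that $K(n,\rho)\le k$.

It remains to count the balls. Every point of the torus is within $\sqrt n/(2n)$ of one of the $n^n$ points with coordinates in $\frac1n\mathbb Z$. For $n>1/\rho$, a uniformly random center is within $(\rho-\frac1n)\sqrt n/2$ of a given point with probability

$$v_n=\Pr\Big(\sum_iV_i^2\le n(\rho-\tfrac1n)^2\Big).$$

By a union bound, $\lceil(n\ln n+1)/v_n\rceil$ random balls cover the torus with positive probability. Cramér's theorem and the continuity of $I$ give $v_n=e^{-nI(\rho)+o(n)}$. □

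Taking $\beta=1$ gives $I(1/2)>0.0419$. With $n=1000$ identical terms and small tolerances, a method that guarantees to halve the best single MILP must therefore be prepared to solve more than $10^{18}$ MILPs. For concave terms, two MILPs already reach the factor $0.71$.

## 7 Some limitations of our results

First, the lower bounds are worst-case statements about black-box methods. They do not apply to methods that read the constraints, add cuts or replace the linear term by a nonlinear one. The hard domain $X_0$ has near-optimal points above the whole cube. This is an extreme form of the multiplicity of optima that Contardo and Ngueveu identify as harmful. On other domains, local refinement can be far better than Algorithm 1.

Second, the formulas concern fixed $C^2$ functions and an absolute tolerance that tends to zero. Fixed charges, singular functions such as $\sqrt t$, and relative tolerances are not treated. The constant in (3) is not optimized, and the lower bound there is informative only when $n^*>225\ln k$.

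Third, we measure the number of pieces of the largest MILP. We do not claim that $k$ smaller MILPs are solved faster than one larger MILP, and we report no computational experiments.

## 8 Concluding remarks

For smooth separable objectives with many comparable terms and small tolerances, we have determined the worst-case value of each additional MILP. A few staggered MILPs remove up to 42% of the pieces of an optimal single approximation. Adaptivity does not improve on this in the worst case, and any further constant-factor reduction costs exponentially many MILPs.

We leave open the exact exponent for terms that are not concave, which Proposition 5 only brackets. It would also be useful to test bound (4) inside an iterative refinement method. It combines relaxations that have already been solved, and so requires no additional MILP.
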